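\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\BSD}{\textsc{BSD}}

\title{Bike Sharing with Deadlines:\\ Two Speeds Are Easy, Three Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Bike Sharing problem of Czyzowicz et al., $m$ identical agents cross the unit interval from left to right and take $b\le m$ bikes with them. Agents walk at speed one. Each bike has its own speed greater than one, carries one agent, and can be left on the road for another agent to collect. The earliest time by which everybody can arrive is known to be computable in polynomial time.

We ask what happens when every agent has its own deadline, and find that the answer depends on the number of different bike speeds. With at most two speeds, a polynomial time algorithm meets the deadlines whenever this is possible. With any three fixed rational speeds, the problem is strongly NP-complete. The same dichotomy holds for agents that start at different times and share a deadline. We also show that minimizing the latest arrival time is strongly NP-hard when the agents start at different points, and, with speeds given in the input, when the bikes start at two different points. The hardness results remain true if agents may turn back or abandon bikes.
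\end{abstract}

\section{Introduction}\label{sec:intro}

People or robots that share a few vehicles are seldom all in the same hurry. One has a train to catch, another can afford to be late, and a third is not ready to leave with the rest. A plan for such a group has to respect these individual constraints.

We study this situation in the model of Czyzowicz et al.~\cite{bike}. There are $m$ agents and $b\le m$ bikes at the point $0$, and all must reach the point $1$. An agent walks at speed $1$ and rides bike $k$ at speed $1/u_k>1$. A bike carries one agent and stays where it is dropped until somebody picks it up. If $u_1\le\dots\le u_b$, then the group can finish in time $\max\{u_b,T\}$ and no sooner, where $T=1-\frac1m\sum_k(1-u_k)$~\cite{bike}. A schedule, however, determines a whole vector of arrival times, and this formula concerns only its largest entry. Which vectors can be achieved?

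Consider three agents with two bikes of speeds $4$ and $2$. If nobody waits, the arrival times add up to $7/4$. Without sharing they are $(\frac14,\frac12,1)$, and with sharing they can all be made equal to $\frac7{12}$. One might expect that the first two agents can also split their difference and meet the deadlines $(\frac38,\frac38,1)$. They cannot. These deadlines leave no slack, so nobody waits, the third agent never rides, and the other two never walk. But then those two never meet after the start, and have no way to exchange bikes. The obstacle is that a bike can only be passed to an agent who is behind.

Informally, the \emph{Bike Sharing with Deadlines} problem (\BSD) is the following: given the bike speeds and a deadline for each agent, find a schedule that delivers all the bikes and meets all the deadlines, or report that none exists. We show that the obstacle above can be described by linear inequalities when there are two bike speeds, and that it can encode an NP-complete problem when there are three.

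\subsection{Related work}

The closest work is~\cite{bike}. Besides the formula above, it gives a polynomial time construction of an optimal schedule and solves the variant in which one bike may be abandoned. Its authors leave open the case of agents or bikes with different starting locations. Higgins~\cite{higgins} studies identical bikes and a common arrival time, and characterizes the optimal schedules on equally spaced staging posts. Both papers remove needless handovers by exchanging the roles of two agents who meet, and Higgins also uses time reversal. We use both devices. In the older bicycle problem treated by Chv\'atal~\cite{chvatal} there is one bike, the travellers have individual speeds, and the objective is again the last arrival. We know of no earlier work on individual deadlines in the model of~\cite{bike}, and of no hardness result for identical agents in that model.

Our problem is also related to preemptive scheduling on machines of different speeds. Regard position as time, agents as jobs, and bikes as machines that produce time savings. If a bike could be passed to any agent, feasibility would amount to comparing partial sums~\cite{hls,gs}, and the deadlines in our example could be met. That scheduling problem stays polynomial for any number of speeds, even with release times and deadlines~\cite{martel}. Bike sharing adds one rule: a machine may move only to a job that has received no more service than the job it leaves. Our algorithm borrows McNaughton's wrap-around rule~\cite{mcnaughton} (for identical bikes, this is the cyclic scheme of~\cite{higgins}) and the treatment of due dates by Horn~\cite{horn} and Sahni~\cite{sahni}. The work lies in combining them so that the additional rule is obeyed.

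\subsection{Outline and results of the paper}

Unless stated otherwise, agents move only forward and every bike must reach the end, as in the Bike Sharing problem of~\cite{bike}. Our main result is the following pair of theorems.

\begin{theorem}\label{thm:main-easy}
If the bikes have at most two different speeds, then \BSD\ can be solved in polynomial time. The schedule produced has at most $2m$ handovers.
\end{theorem}
\begin{proof}
See Theorem~\ref{thm:late} for one speed and Theorem~\ref{thm:two} for two.
\end{proof}

\begin{theorem}\label{thm:main-hard}
Fix any three different rational speeds greater than $1$. Deciding \BSD\ for bikes with these speeds is strongly NP-complete.
\end{theorem}
\begin{proof}
See Lemma~\ref{lem:np} and Theorem~\ref{thm:hard}.
\end{proof}

These theorems have consequences for the original objective, the latest arrival time. Parts 2 and 3 below address the open question of~\cite{bike} about starting locations.

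\begin{theorem}\label{thm:main-start}
Minimizing the latest arrival time is strongly NP-hard in each of the following settings, whether or not agents may turn back or abandon bikes:
\begin{enumerate}
\item everything starts at one point and the agents have release times;
\item the bikes start at one point and the agents start at given points;
\item the agents start at one point and the bikes start at two points.
\end{enumerate}
In settings 1 and 2, any three fixed rational speeds suffice. In setting 3 the speeds are part of the input. With at most two speeds, forward motion and no abandonment, setting 1 is solvable in polynomial time.
\end{theorem}
\begin{proof}
See Theorems~\ref{thm:release} and~\ref{thm:start}.
\end{proof}

Section~\ref{sec:prelim} defines the problem and gives a normal form for schedules. Section~\ref{sec:two} contains the algorithm and Section~\ref{sec:three} the reduction. Section~\ref{sec:start} deals with different starting times and places, and Section~\ref{sec:conclusion} lists open problems.

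\section{Definitions and preliminary observations}\label{sec:prelim}

Throughout, $1\le b\le m$ and $0<u_1\le\dots\le u_b<1$. The label $0$ stands for walking, with $u_0=1$. We write $z^+=\max\{z,0\}$. Inputs are rational, and \emph{strongly} NP-hard means NP-hard with numerators and denominators written in unary.

We use the matrix representation of~\cite{bike}, adding departure times so that agents may wait. A partition vector $X=(x_1,\dots,x_n)$, with $x_j\ge0$ and $\sum_jx_j=1$, cuts the road into $n$ intervals. An $m\times n$ matrix $M$ gives the label used by each agent on each interval, and every bike occurs exactly once in every column. Agent $i$ starts interval $j$ at time $S(i,j)$ and ends it at time $E(i,j)=S(i,j)+u_{M(i,j)}x_j$. There is a \emph{handover} from $i'$ to $i\ne i'$ after interval $j$ if $M(i,j+1)=M(i',j)\neq0$.

\begin{definition}\label{def:schedule}
The triple $(X,M,S)$ is a \emph{schedule} if $S(i,1)\ge0$ and $S(i,j+1)\ge E(i,j)$ for all $i$ and $j<n$, and every handover satisfies $S(i,j+1)\ge E(i',j)$. A handover is \emph{strict} if its inequality is strict. The schedule has \emph{no waiting} if $S(i,1)=0$ and $S(i,j+1)=E(i,j)$ throughout.
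\end{definition}

\medskip
\noindent{\bf\large The Bike Sharing with Deadlines Problem}\\
{\bf Input:} inverse speeds $u_1,\dots,u_b$ and deadlines $d_1,\dots,d_m$.\\
{\bf Output:} a schedule with $E(i,n)\le d_i$ for all $i$, or the answer that none exists.
\medskip

Since the agents are identical, it is enough to meet the deadlines after some permutation of the rows. We call a schedule \emph{normal} if it has no waiting, all its intervals have positive length, and all its handovers are strict. The next lemma adapts the standardization and size reduction of~\cite{bike} to individual deadlines.

\begin{lemma}\label{lem:normal}
If the deadlines can be met, then they can be met by a normal schedule with $n\le m+1$.
\end{lemma}
\begin{proof}
Let $h$ be the least number of handovers in a schedule meeting the deadlines. In any such schedule with $h$ handovers, all handovers are strict. Indeed, suppose a handover has $S(i,j+1)=E(i',j)$. Then $E(i,j)\le S(i,j+1)=E(i',j)\le S(i',j+1)$, so we may exchange rows $i$ and $i'$ of $M$ and $S$ after column $j$. This preserves the motion of every bike and the multiset of arrival times. Neither agent kept a bike from interval $j$ to $j+1$ before the exchange, and now $i'$ does. So the number of handovers falls, a contradiction.

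Take a schedule with $h$ handovers that meets the deadlines. Keeping $X$ and $M$, make every departure as early as Definition~\ref{def:schedule} permits. All handovers are still strict, so there is no waiting. Among all schedules with these properties, choose one with the fewest columns. A column of length zero could be deleted without adding handovers, so this schedule is normal.

The arrival times and $\sum_jx_j$ are $m+1$ linear forms in $X$. If $n>m+1$, we can move $X$ along a line on which they are constant, until some $x_j$ vanishes or some handover stops being strict. Either event is a contradiction.
\end{proof}

\begin{lemma}\label{lem:np}
The decision version of \BSD\ is in NP.
\end{lemma}
\begin{proof}
Guess a matrix $M$ with at most $m+1$ columns. For schedules with no waiting, all remaining conditions are linear in $X$.
\end{proof}

It is convenient to measure progress against walking. In a schedule with no waiting, the \emph{saving} $s_i(x)$ of agent $i$ at the point $x$ is $x$ minus the time at which $i$ passes $x$. It is constant while the agent walks, and grows at the \emph{rate} $a_k=1-u_k$ while it rides bike $k$. Agent $i$ meets its deadline exactly when $s_i(1)$ is at least its \emph{demand} $p_i=(1-d_i)^+$. Put $a=\sum_ka_k$. The following facts are immediate.
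\begin{itemize}
\item[(S1)] A handover at $x$ from $i'$ to $i$ is possible if and only if $s_{i'}(x)\ge s_i(x)$. It is strict if and only if $s_{i'}(x)>s_i(x)$.
\item[(S2)] If agent $i$ is on bike $k$ at $x$, then $s_i(x)\le a_kx$, since the bike needs time $u_kx$ to get there.
\item[(S3)] $\sum_is_i(x)=ax$.
\end{itemize}
In particular, $\sum_ip_i\le a$ is necessary. We call an instance \emph{tight} if all $d_i\le1$ and $\sum_ip_i=a$.

\section{An Efficient Algorithm for Two Speeds}\label{sec:two}

In this section the demands are sorted so that $p_1\ge\dots\ge p_m$.

\emph{High-level overview of the algorithm.}
\begin{enumerate}
\item We describe two subroutines, \textsc{Wrap} and \textsc{Advance}. The first already settles the case of one speed.
\item With two speeds, some agents must finish before a slow bike possibly can. Each of them has a last point at which it could be on a slow bike. We derive a linear program that these points must satisfy.
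\item We show that an extreme solution of the program has one of two forms. One form is realized by \textsc{Wrap}, and the other by two calls to \textsc{Advance}.
\end{enumerate}

\subsection{The \textsc{Wrap} and \textsc{Advance} Procedures}

Suppose that $\sum_ip_i=a$. Cut $[0,a]$ into consecutive intervals $I_1,\dots,I_m$ of lengths $p_1,\dots,p_m$, and also into consecutive intervals $J_1,\dots,J_b$ of lengths $a_1\ge\dots\ge a_b$. Identify each $J_k$ with the road by the increasing affine map. The procedure \textsc{Wrap} lets agent $i$ ride bike $k$ on the image of $I_i\cap J_k$.

\begin{lemma}\label{lem:wrap}
Suppose that $p_i\le a_k$ whenever $I_i\cap J_k$ has positive length. Then \textsc{Wrap} gives a schedule with no waiting, at most $m-1$ handovers, and $s_i(1)=p_i$ for all $i$.
\end{lemma}
\begin{proof}
By the hypothesis, $I_i$ overlaps at most two of the $J_k$. If it overlaps two, agent $i$ rides bike $k+1$ on some $[0,x']$ and bike $k$ on some $[x,1]$. Then $a_{k+1}(x'+1-x)\le p_i\le a_{k+1}$, so $x'\le x$ and the rides do not conflict. Clearly $s_i(1)=p_i$.

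Every handover passes some bike $k$ from an agent $i$ to agent $i+1$ at some point $x$, and there is at most one for each $i$. If $I_i\subseteq J_k$, then $s_i(x)=p_i\ge p_{i+1}\ge s_{i+1}(x)$. Otherwise $i$ has ridden bike $k$ from the origin, while $i+1$ has ridden nothing faster than bike $k+1$. In both cases (S1) holds.
\end{proof}

\begin{theorem}\label{thm:late}
Suppose that $d_i\ge u_b$ for all $i$, with any number of speeds. The deadlines can be met if and only if $\sum_ip_i\le a$. In that case a schedule with at most $m-1$ handovers can be found in polynomial time.
\end{theorem}
\begin{proof}
Only sufficiency needs proof. We have $p_i\le a_b$ for all $i$. If $ma_b\ge a$, raise the demands, keeping them at most $a_b$, until their sum is $a$. Otherwise raise all demands to $a_b$ and lower the rates, keeping them at least $a_b$, until their sum is $ma_b$. Now apply Lemma~\ref{lem:wrap}. A schedule for slower bikes remains a schedule, with the same departure times, for the true bikes.
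\end{proof}

With one speed, a deadline below $u_b$ cannot be met, so this case is solved. With equal deadlines, Theorem~\ref{thm:late} recovers the value $\max\{u_b,T\}$ of~\cite{bike}.

The second procedure distributes riding distance on identical bikes and ignores (S1), which we shall check separately. It is a version of Sahni's rule~\cite{sahni}, and we prove the form we need.

\begin{lemma}\label{lem:advance}
Let bikes stand at points $L_1,\dots,L_k$. Let agents $1,\dots,n$ have quotas $q_j\ge0$ and limits $e_1\le\dots\le e_n$, with $e_1\ge\max_lL_l$. Suppose that
\[
G(x):=\sum_l(x-L_l)^+-\sum_j\bigl(q_j-(e_j-x)^+\bigr)^+\ge0\qquad\text{for all real }x.
\]
Then the agents can, in the order $1,\dots,n$, each move at most two bikes forward from their current positions so that the following holds. The rides of agent $j$ do not overlap, have total length $q_j$, and do not pass $e_j$. If there are two rides, the second ends at $e_j$.
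\end{lemma}
\begin{proof}
We use induction on $n$ and may assume $q_1>0$. Put $z=e_1-q_1$. Since $G\ge0$ just to the right of $z$, some bike stands at a point $\le z$. Let $L$ be the largest such position. Let $L'$ be the smallest bike position greater than $z$, or $e_1$ if there is none. Agent $1$ moves a bike from $L$ to $L''=L+L'-z\le L'$ and, if $L'<e_1$, moves a second bike from $L'$ to $e_1$. The total length is $q_1$.

We have $(q-(e-x)^+)^+=(x-e+q)^+-(x-e)^+$. So the function for the remaining agents and the new positions is
\[
\widetilde G(x)=G(x)-(x-L)^+-(x-L')^++(x-L'')^++(x-z)^+ .
\]
It equals $G$ outside $(L,L')$, and its slopes are integers. Its slope can increase only at a bike position or a limit. Hence within $(L,L')$ it increases only at $L''$, and by at most one. A negative value in $(L,L')$ would require a slope $\le-1$ followed by a slope $\ge1$. Thus $\widetilde G\ge0$, and the induction proceeds.
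\end{proof}

We call the procedure in this proof \textsc{Advance}.

\subsection{Necessary Conditions}

Let there be $f\ge1$ fast bikes of rate $\beta$ and $g\ge1$ slow bikes of rate $\alpha<\beta$. Call agent $i$ \emph{urgent} if $p_i>\alpha$, and let $1,\dots,N$ be the urgent agents. We introduce variables $y_1,\dots,y_N$, with the convention $y_i=0$ for $i\le0$. The intention is that urgent agent $i$ rides a slow bike on $[0,y_i]$ and then rides fast bikes for a total distance
\[
q_i=\frac{p_i-\alpha y_i}{\beta}.
\]
Define
\[
F(x)=f(1-x)-\sum_{i\le N}\bigl(q_i-(x-y_i)^+\bigr)^+,
\]
and consider the following conditions.
\begin{itemize}
\item[(C0)] $N\le m-g$ and $\sum_{i\le m}p_i\le f\beta+g\alpha$.
\item[(C1)] $0\le y_1\le\dots\le y_N$, \ $y_i=0$ for $i\le N-g$, \ and $q_i\le1-y_i$ for $1\le i\le N$.
\item[(C2)] $F(y_j)\ge0$ for $1\le j\le N$.
\item[(C3)] $\displaystyle\sum_{i=1}^{N+e}p_i\le f\beta+\alpha\Bigl(e+\sum_{i=N-g+e+1}^{N}y_i\Bigr)$ for $e=0,\dots,g$.
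\end{itemize}
Note that (C1) gives $y_i<1$ and $q_i>0$, and that (C3) for $e=0$ says exactly $F(0)\ge0$. As the order of the $y_i$ is fixed, each $(y_j-y_i)^+$ is linear. With an auxiliary variable for each outer positive part in (C2), the conditions form a linear program of polynomial size.

\begin{lemma}\label{lem:necessary}
If the deadlines can be met, then (C0)--(C3) have a solution.
\end{lemma}
\begin{proof}
Take a normal schedule. By (S2), the $g$ agents who finish on slow bikes are not urgent. Together with (S3), this gives (C0).

In the rest of this proof, let $s_1(x)\ge\dots\ge s_m(x)$ denote the savings at $x$ in sorted order. These functions are continuous and piecewise linear, and $s_i(1)\ge p_i$. At all but finitely many $x$, exactly $f$ of them have slope $\beta$, exactly $g$ have slope $\alpha$, and the rest have slope $0$. By (S2), those of slope $\alpha$ have value at most $\alpha x$.

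For $i\le N$, let $\hat y_i$ be the largest $x$ with $s_i(x)\le\alpha x$. Then $\hat y_1\le\dots\le\hat y_N<1$, and $s_i$ never has slope $\alpha$ after $\hat y_i$. Set $y_i=\hat y_i$ for $i>N-g$, and $y_i=0$ otherwise. In both cases $s_i(y_i)=\alpha y_i$. Hence $p_i\le\alpha y_i+\beta(1-y_i)$, and (C1) holds.

At almost every $x$, the number of functions among $s_1,\dots,s_{N+e}$ with slope $\alpha$ is at most
\[
\min\bigl\{g,\ e+|\{i\le N:\hat y_i\ge x\}|\bigr\}=e+|\{i:N-g+e<i\le N,\ y_i\ge x\}|,
\]
and at most $f$ of them have slope $\beta$. Integrating gives (C3).

It remains to prove (C2) at $x=y_j>0$, where necessarily $j>N-g$. For each $i\le N$, the point $x'=\max\{x,y_i\}$ is at least $\hat y_i$, and $s_i(x')\le\alpha y_i+\beta(x-y_i)^+$. So $s_i$ has slope $\beta$ on a subset of $[x,1]$ of length at least $(q_i-(x-y_i)^+)^+$. These lengths add up to at most $f(1-x)$.
\end{proof}

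\subsection{Finding a Schedule}

The function $F$ is concave between consecutive points of the sequence $0,y_1,\dots,y_N,1$, and (C1) gives $F(1)=0$. Hence every solution of (C0)--(C3) has $F\ge0$ on all of $[0,1]$.

\begin{lemma}\label{lem:extreme}
A solution of (C0)--(C3) that minimizes $\sum_iy_i$ has either all $y_i=0$ or $F(0)=0$.
\end{lemma}
\begin{proof}
Suppose that $F(0)>0$ and that $y_j$ is the first positive variable. Decrease $y_j$ by a small $\eta>0$, so that $q_j$ grows by $\alpha\eta/\beta<\eta$. We show that the conditions still hold. This is clear for (C0) and (C1).

Condition (C3) for $e=0$ was strict, so it persists. Suppose that $y_j$ occurs in (C3) for some $e>0$. Then $y_{N-g+1}=\dots=y_{N-g+e}=0$, and the inequality follows from the case $e=0$ because $p_{N+1},\dots,p_{N+e}\le\alpha$.

For (C2), the value at $0$ stays positive, and values at points $x\ge y_j$ do not decrease. At the new point $y_j-\eta$ the value is $F(y_j-\eta)-\alpha\eta/\beta$, where $F$ is the old function. If $F(y_j)>0$, this is positive for small $\eta$. If $F(y_j)=0$, then concavity and $F(0)>0$ show that the slope of $F$ just left of $y_j$ is negative. That slope is an integer, so $F(y_j-\eta)\ge\eta$ and the new value is again positive. This contradicts minimality.
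\end{proof}

\begin{theorem}\label{thm:two}
With two speeds, the deadlines can be met if and only if (C0)--(C3) have a solution. In that case a schedule with at most $2m$ handovers can be found in polynomial time.
\end{theorem}
\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. For the converse, compute a solution that minimizes $\sum_iy_i$ and apply Lemma~\ref{lem:extreme}.

\emph{Case 1: all $y_i=0$.} The urgent demands are each at most $\beta$ and have sum at most $f\beta$. Raise the other demands, not beyond $\alpha$, until the total is $a=f\beta+g\alpha$. If they all reach $\alpha$ first, continue by raising the first $m-g$ demands, not beyond $\beta$, until their sum is $f\beta$. This is possible since $m-g\ge f$. In either event the demands greater than $\alpha$ have sum at most $f\beta$. After sorting, their intervals overlap only those of fast bikes, and Lemma~\ref{lem:wrap} applies.

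\emph{Case 2: $F(0)=0$,} that is, $\sum_{i\le N}q_i=f$. Each urgent agent $i$ with $y_i>0$ rides its own slow bike on $[0,y_i]$. There are at most $g$ such agents. We give the fast bikes entirely to the urgent agents, and the rest of the slow bikes' journeys to the others.

\emph{The fast bikes.} Apply \textsc{Advance} in the mirrored coordinate $\xi=1-x$, with $f$ bikes at $0$, the agents in the order $N,\dots,1$, quotas $q_i$ and limits $1-y_i$. We have $G(\xi)=F(1-\xi)\ge0$ on $[0,1]$. Also $G(\xi)=0$ for $\xi\le0$ by (C1), and $G(\xi)=f\xi-f\ge0$ for $\xi\ge1$. As the quotas add up to $f$, every fast bike covers the whole road.

In the original coordinate, agent $i$ has at most two fast rides, both inside $[y_i,1]$. If it has two, the first starts at $y_i$. Its total saving is $p_i$. A fast bike always passes from an agent $i$ to an agent $j>i$, at some point $x\ge y_j\ge y_i$. If this ends the last ride of $i$, then $s_i(x)=p_i\ge p_j\ge s_j(x)$. Otherwise
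\[
s_i(x)=\alpha y_i+\beta(x-y_i)\ge\alpha y_j+\beta(x-y_j)\ge s_j(x).
\]
So these handovers satisfy (S1).

\emph{The slow bikes.} These stand at $y_{N-g+1},\dots,y_N$. Let $c_e=1-y_{N-g+e}$ for $1\le e\le g$, and $c_e=0$ for $g<e\le m-N$. Let $q'_e=p_{N+e}/\alpha$. Both sequences are nonincreasing. Subtracting the equality in (C3) for $e=0$ from (C3) and from (C0) gives
\begin{equation}\label{eq:prefix}
q'_1+\dots+q'_e\le c_1+\dots+c_e\qquad(1\le e\le m-N).
\end{equation}
Replace each $q'_e$ by $\max\{q'_e,\theta\}$, choosing $\theta\ge0$ so that the two full sums agree. Then \eqref{eq:prefix} persists: over the range of modified terms the left side is linear in $e$, the right side is concave, and the inequality holds just before that range and at its end.

It follows that $\sum_e(q'_e-z)^+\le\sum_e(c_e-z)^+$ for all $z\ge0$. For quotas $q'_e$ and all limits equal to $1$, this says $G(1-z)\ge0$. To the right of $1$, $G$ is increasing. Apply \textsc{Advance} to the agents $N+1,\dots,m$ in this order. Their demands are met, and all slow bikes reach $1$ because the sums agree.

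An urgent agent drops its slow bike with saving $\alpha y_i$, which no non-urgent agent exceeds at $y_i$. Any other handover passes a slow bike at some $x$ from agent $N+e$ to agent $N+e'$, with $e<e'$. If it starts the receiver's first ride, the receiver has saving $0$. Otherwise the ride ends at $1$, and
\[
s_{N+e'}(x)=\alpha\bigl(q'_{e'}-(1-x)\bigr)\le\alpha\bigl(q'_e-(1-x)\bigr)\le s_{N+e}(x).
\]
Thus (S1) holds everywhere. Each agent receives at most two handovers. The computation consists of one linear program and at most two calls to the subroutines, so it takes polynomial time.
\end{proof}

\section{Hardness for Three Speeds}\label{sec:three}

Fix rational rates $0<\alpha<\beta<\gamma<1$, and call the bikes with these rates slow, medium and fast. Put
\[
\kappa=\min\{\alpha,\ \beta-\alpha,\ \gamma-\beta\},\qquad \rho=\frac{\beta-\alpha}{\gamma-\beta}.
\]

\emph{High-level overview of the reduction.} Bikes can change hands anywhere on the road, so the difficulty is to force a discrete choice.
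\begin{enumerate}
\item We define tight instances with four classes of agents, $A$, $B$, $C$ and $D$.
\item We show that near the end of the road the agents of $B$ and $C$ can never walk. They can therefore change bikes only where a bike leaves class $A$. The demands in $B$ determine these points.
\item Exactly one fast bike circulates in class $C$. Deciding who rides it between consecutive points is a numerical matching problem.
\end{enumerate}

\subsection{A Family of Tight Instances}

Let $\lambda_1>\dots>\lambda_K>\lambda_{K+1}=0$, and suppose that $\Lambda=\sum_i\lambda_i\le\kappa^2/16$. Let $h_1,\dots,h_K\ge0$ have sum $\lambda_1$. The instance $\mathcal I(\lambda,h)$ has $K$ fast, $K-1$ medium and $K$ slow bikes, and the following $4K-1$ agents.
\begin{center}
\begin{tabular}{lll}
\toprule
Agent & Demand & Default mode\\
\midrule
$A_i$, \ $1\le i\le K$ & $\gamma(1-\lambda_i)$ & fast bike\\
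$B_i$, \ $2\le i\le K$ & $\beta+(\gamma-\beta)\lambda_i$ & medium bike\\
$C_i$, \ $1\le i\le K$ & $\alpha+(\beta-\alpha)\lambda_i+(\gamma-\beta)h_i$ & slow bike\\
$D_i$, \ $1\le i\le K$ & $\alpha\lambda_i$ & walking\\
\bottomrule
\end{tabular}
\end{center}
Each deadline is one minus the demand. The last column is only terminology for the proof. The demands add up to $K\gamma+(K-1)\beta+K\alpha$, so the instance is tight. Every stretch of road is walked by exactly $K$ agents. We call $w_j=1-\lambda_j$ the $j$th \emph{stop}, and $[w_j,w_{j+1}]$ the $j$th \emph{leg}, for $1\le j\le K$.

\begin{lemma}\label{lem:rigid}
Suppose that the deadlines of $\mathcal I(\lambda,h)$ can be met. Then each leg can be assigned to an index in $\{1,\dots,K\}$ so that, with $H_i$ the total length of the legs assigned to $i$, the multisets $\{\rho\lambda_i+H_i\}_{i\le K}$ and $\{\rho\lambda_i+h_i\}_{i\le K}$ are equal.
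\end{lemma}
\begin{proof}
Take a normal schedule. By (S3) and tightness, every agent saves exactly its demand.

\emph{Step 1: the classes separate.} Call an interval of the schedule \emph{regular} if all agents use their default modes on it. Let $Y$ be one of the sets $A$, $A\cup B$, $A\cup B\cup C$. On each interval, the total rate of $Y$ is at most that of the $|Y|$ fastest bikes. It falls short by at least $\kappa$ unless $Y$ rides exactly those bikes. The demands show that the shortfall, integrated over $[0,1]$, is at most $\gamma\Lambda<\Lambda$. So the irregular intervals have total length at most $3\Lambda/\kappa\le3\kappa/16$.

Consequently the saving of each agent at $x$ is within $3\kappa/16$ of $\gamma x$, $\beta x$, $\alpha x$ or $0$, according to its class. For $x\ge1/2$ these four values are at least $\kappa/2$ apart. Choose $x_0>1/2$ in the interior of a regular interval. By (S1), after $x_0$ no bike passes to an earlier class in the order $A,B,C,D$. In particular, after $x_0$ the agents of $A$ ride only fast bikes, and a bike that leaves $A$ never returns.

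\emph{Step 2: after $x_0$, nobody in $B\cup C$ walks.} By (S2), at $x_0$ the savings in $A$, $B$ and $C$ are at most $\gamma x_0$, $\beta x_0$ and $\alpha x_0$ respectively. Let $\delta$ be the total amount by which the agents of $A$ fall below this bound, and $\delta'$ the same total for $B\cup C$. By (S3), class $D$ has total saving $\delta+\delta'$ at $x_0$. Let $\omega$ and $\omega'$ be the total distances walked after $x_0$ by $A$ and by $B\cup C$. The demands of $A$ give
\[
\delta+\gamma\omega=\gamma\Lambda .
\]
There are always $K=|D|$ walkers, so class $D$ rides a total distance $\omega+\omega'$ after $x_0$, at rates of at least $\alpha$. Its total demand is $\alpha\Lambda$. Therefore
\[
\alpha\Lambda\ \ge\ \delta+\delta'+\alpha(\omega+\omega')\ =\ \alpha\Lambda+\Bigl(1-\frac\alpha\gamma\Bigr)\delta+\delta'+\alpha\omega'.
\]
Hence $\delta=\delta'=\omega'=0$ and $\omega=\Lambda$. Moreover, equality holds, so after $x_0$ class $D$ rides only slow bikes.

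\emph{Step 3: after $x_0$, the agents of $B\cup C$ change bikes only at stops.} Let the fast bikes leave $A$, after $x_0$, at the points $1-\mu_1,\dots,1-\mu_K$, with $\mu_l=0$ for a bike that never leaves. The number of walkers in $A$ equals the number of bikes that have left, so $\sum_l\mu_l=\omega=\Lambda$.

Suppose that an agent of $B\cup C$ receives a bike at $x>x_0$. The giver has a strictly larger saving, because the schedule is normal. If the giver is in $B\cup C$, then it does not walk, so it too receives a bike at $x$. The savings increase strictly along this chain, so we eventually reach a giver in $A$. Thus $x=1-\mu_l$ for some $l$.

Since $\delta'=0$, agent $B_i$ has saving exactly $\beta x_0$ at $x_0$. It cannot obtain a slow bike and does not walk. Its demand exceeds $\beta$, so it first takes a fast bike at some point $1-\mu_l$. Thereafter its saving exceeds $\beta x$, and by (S2) it stays on fast bikes. It finishes with saving $\beta+(\gamma-\beta)\mu_l$, so $\mu_l=\lambda_i$. The distinct numbers $\lambda_2,\dots,\lambda_K$ therefore occur among the $\mu_l$. As $\sum_l\mu_l=\Lambda$, the remaining one is $\lambda_1$. So exactly one fast bike leaves $A$ at each stop.

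\emph{Step 4: counting.} On leg $j$, class $A$ has $K-j$ fast bikes and $j$ walkers. Hence class $D$ has $j$ slow bikes. Class $B$ has $j-1$ fast and $K-j$ medium bikes. This leaves one fast, $j-1$ medium and $K-j$ slow bikes for class $C$.

The agents of $C$ reach $w_1$ on slow bikes with saving $\alpha w_1$. Once such an agent takes a faster bike, its saving stays above $\alpha x$, and by (S2) it never rides a slow bike again. So exactly one agent of $C$ gives up slow bikes at each stop $w_i$. Assign to $i$ the legs on which this agent rides a fast bike. Every leg is assigned once, and the agent finishes with saving
\[
\alpha+(\beta-\alpha)\lambda_i+(\gamma-\beta)H_i=\alpha+(\gamma-\beta)(\rho\lambda_i+H_i).
\]
These savings are the demands of $C$ in some order.
\end{proof}

\subsection{The Reduction}

In \emph{Numerical Matching with Target Sums} we are given positive integers $P_j,Q_j,Z_j$ for $1\le j\le n$. The question is whether there are permutations $\sigma,\pi$ with $P_{\sigma(i)}+Q_{\pi(i)}=Z_i$ for all $i$. This problem is strongly NP-complete~\cite[problem SP17]{gj}.

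\begin{theorem}\label{thm:hard}
For any fixed rational rates $0<\alpha<\beta<\gamma<1$, deciding \BSD\ is strongly NP-hard, even on tight instances.
\end{theorem}
\begin{proof}
We may assume that $\sum_j(P_j+Q_j)=\sum_jZ_j$. We may also assume that $P_n>P_j$ for all $j<n$. To arrange this, append a triple $(V,V,2V)$ with $V$ larger than all the given numbers; its members can only be matched with each other.

Let $W=1+\sum_jZ_j$, let $R=\lfloor(1+\rho)n\rfloor+1$, and let $K=3n$. For $1\le j\le n$, give the legs $j$, $n+j$ and $2n+j$ the lengths
\[
\varepsilon,\qquad \varepsilon R(P_j+2W),\qquad \varepsilon R(Q_j+3W),
\]
respectively. We call the first $n$ legs \emph{short} and the others \emph{long}. The lengths determine the $\lambda_i$, and we choose $\varepsilon$ so that $\Lambda=\kappa^2/16$. Set
\[
h_1=\varepsilon R(Z_1+5W)+\varepsilon n,\qquad h_i=\varepsilon R(Z_i+5W)\ \ (2\le i\le n),\qquad h_i=0\ \ (i>n).
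\]
Then $\sum_ih_i=\lambda_1$. The deadlines of $\mathcal I(\lambda,h)$ have a common denominator bounded by a polynomial in $n$ and $W$. We shall use the inequality
\begin{equation}\label{eq:small}
\rho|\lambda_i-\lambda_{i'}|+\varepsilon n<\varepsilon R\qquad(i,i'\le n).
\end{equation}

\emph{From a schedule to a matching.} Take the assignment of legs given by Lemma~\ref{lem:rigid}. For $i\le n<i'$ we have $\rho\lambda_i+H_i>\rho\lambda_{i'}=\rho\lambda_{i'}+h_{i'}$. So the equality of multisets pairs the indices up to $n$ among themselves, and the indices above $n$ among themselves. Summing over the latter gives $H_i=0$ for $i>n$.

Let $i\le n$ be paired with $i'\le n$. The total length of the long legs assigned to $i$ is a multiple of $\varepsilon R$, and by \eqref{eq:small} it differs from $\varepsilon R(Z_{i'}+5W)$ by less than $\varepsilon R$. So the two are equal. Suppose that these legs involve $k$ of the $P_j$ and $k'$ of the $Q_j$. The sum of these numbers is less than $W$, and so is $Z_{i'}$. Hence $2k+3k'=5$. It follows that $k=k'=1$ and that the two numbers add up to $Z_{i'}$. This is the required matching.

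\emph{From a matching to a schedule.} Assign the short legs to the index $1$, and the legs $n+\sigma(i)$ and $2n+\pi(i)$ to the index $i$. Write $\varphi(j)\le n$ for the index of leg $j$. All agents use their default modes up to $w_1$. At $w_1$, agent $A_1$ leaves its bike to $C_1$, who leaves its own to $D_1$. At a stop $w_j$ with $j\ge2$, bikes are passed along the chain
\[
\begin{array}{ll}
A_j\xrightarrow{\text{fast}}B_j\xrightarrow{\text{medium}}C_j\xrightarrow{\text{slow}}D_j
&\text{if }\varphi(j)=\varphi(j-1),\\[4pt]
A_j\xrightarrow{\text{fast}}B_j\xrightarrow{\text{medium}}C_{\varphi(j-1)}\xrightarrow{\text{fast}}C_{\varphi(j)}\xrightarrow{\text{medium}}C_j\xrightarrow{\text{slow}}D_j
&\text{otherwise.}
\end{array}
\]
The second case occurs only for $j>n$, so the agents in the chain are distinct and hold the bikes shown. Agent $A_j$ walks from $w_j$ on. Every agent saves exactly its demand, and it remains to check (S1).

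At $w_j$ the savings of $A_j$, $B_j$, $C_j$ and $D_j$ are $\gamma w_j$, $\beta w_j$, $\alpha w_j$ and $0$. Every saving in $C$ lies between $\alpha w_j$ and $\alpha w_j+\Lambda<\beta w_j$. This settles all handovers except that from $C_{\varphi(j-1)}$ to $C_{\varphi(j)}$.

The savings of the agents $C_i$, $i\le n$, at such a stop are ordered in the same way as the numbers
\[
\rho\lambda_i+(\text{distance that $C_i$ has so far ridden on a fast bike}).
\]
At $w_{n+1}$ the giver is $C_1$, whose number is the largest. At each later stop it suffices, by \eqref{eq:small}, that the giver has ridden the fast bike farther on long legs than the receiver. For $n+1<j\le2n$, the giver has had one long leg and the receiver none. For $j=2n+1$, each has had one, and the giver's is longer because $P_n$ is the unique maximum. For $j>2n+1$, the giver has covered more than $5W\varepsilon R$ and the receiver less than $3W\varepsilon R$. So all handovers are possible.
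\end{proof}

\section{Different Starting Times and Places}\label{sec:start}

Suppose that agent $i$ cannot leave before a \emph{release time} $r_i\ge0$, so that $S(i,1)\ge r_i$.

\begin{lemma}\label{lem:reverse}
Agents with release times $r_i$ can all arrive by time $\tau$ if and only if the deadlines $d_i=\tau-r_i$ can be met.
\end{lemma}
\begin{proof}
Reverse the order of the columns and replace each time $t$ by $\tau-t$, so that departures and arrivals exchange roles. This preserves the inequalities between consecutive columns in Definition~\ref{def:schedule}. It turns the conditions $S(i,1)\ge r_i$ and $E(i,n)\le\tau$ into $E(i,n)\le\tau-r_i$ and $S(i,1)\ge0$, and it is its own inverse.
\end{proof}

Thus Theorems~\ref{thm:main-easy} and~\ref{thm:main-hard} also hold for release times and a common deadline. For two speeds we can optimize that deadline.

\begin{theorem}\label{thm:release}
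With release times and at most two speeds, a schedule minimizing the latest arrival time can be found in polynomial time.
\end{theorem}
\begin{proof}
The demands are $p_i=(1-\tau+r_i)^+$, and feasibility is monotone in $\tau$. For one speed, Theorem~\ref{thm:late} gives explicit piecewise linear conditions on $\tau$.

For two speeds, consider the breakpoints $1+r_i$ and $1+r_i-\alpha$. The largest is feasible, and all values below the smallest violate (C0). Let $\tau''$ be the least feasible breakpoint. If it has no predecessor, it is optimal. Otherwise let $\tau'$ be its predecessor. On $[\tau',\tau'')$ the number $N$ is constant and the $p_i$ are linear in $\tau$. Minimize $\tau\in[\tau',\tau'']$ subject to the corresponding system (C0)--(C3), and take $\tau''$ if this linear program is infeasible.
\end{proof}

For the hardness results we allow more general motion. Agents and bikes start anywhere on a segment whose right end is the destination. Agents may wait, slow down, turn back and abandon bikes, making finitely many changes in all.

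\begin{lemma}\label{lem:budget}
Let $\Delta$ be the total initial distance of the agents from the destination, and $\ell_k$ the initial distance of bike $k$. The total time from release to final arrival, summed over the agents, is at least $\Delta-\sum_ka_k\ell_k$. Equality requires that nobody waits, slows down or moves backward, and that every bike reaches the destination.
\end{lemma}
\begin{proof}
Let the agents move backward a total distance $z$, of which $z_k$ is on bike $k$. They cover the distance $\Delta+2z$ in all, of which at most $\ell_k+2z_k$ is on bike $k$. The total time is therefore at least
\[
\Delta-\sum_ka_k\ell_k+2\Bigl(z-\sum_ka_kz_k\Bigr).
\]
Since $a_k<1$, the last term is positive unless $z=0$. Waiting, slowing down or abandoning a bike makes the estimate strict.
\end{proof}

A tight instance has $\sum_id_i=m-a$, which forces equality in this lemma. So Theorem~\ref{thm:hard} holds for general motion too.

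\begin{theorem}\label{thm:start}
In each of the three settings of Theorem~\ref{thm:main-start}, it is strongly NP-hard to decide whether all agents can arrive by a given time, whether or not turning back and abandonment are allowed. In settings 1 and 2 this holds for any three fixed rational speeds.
\end{theorem}
\begin{proof}
Start from a tight instance of Theorem~\ref{thm:hard}. Each construction below forces equality in Lemma~\ref{lem:budget}, so only forward motion that delivers all bikes without waiting has to be considered. The road can be rescaled to unit length, and all numbers remain polynomially bounded.

\emph{Setting 1.} Take $r_i=p_i$ and the common deadline $1$. The total time available is $m-a$. Now apply Lemma~\ref{lem:reverse}.

\emph{Setting 2.} Put agent $i$ at $-p_i$ and the bikes at $0$, with destination $1$ and common deadline $1$. The bound in Lemma~\ref{lem:budget} is $m+\sum_ip_i-a=m$. Agent $i$ must walk to $0$ and arrives there at time $p_i$, so this instance is equivalent to the previous one.

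\emph{Setting 3.} Let $m'=\lceil a/\alpha\rceil\ge b$ and $L=m'/a\ge1/\alpha$. The road is $[0,1+L]$. Put $m+m'$ agents and the original bikes at $0$. For each $i\le m$, put a new bike of rate $(1-p_i)/L$ at the point $1$. The common deadline is $L$. The bound in Lemma~\ref{lem:budget} is
\[
(m+m')(1+L)-a(1+L)-\sum_i(1-p_i)=(m+m')L,
\]
which is the total time available.

New bike $i$ needs time $L-d_i$ to reach the destination. So in any solution, $m$ different agents reach the point $1$ by the times $d_1,\dots,d_m$. Their savings there add up to at least $a$, so by (S3) the other agents have only walked up to that point. These $m$ agents therefore solve the original instance.

Conversely, let $m$ agents solve the original instance and continue on the new bikes. The other $m'$ agents walk to the point $1$, where at time $1$ they find all the original bikes. They must cover the distance $L$ in time $L-1$. After rescaling, each has demand $1/L\le\alpha$, and the demands add up to $a$. Theorem~\ref{thm:late} supplies the schedule.
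\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the complexity of bike sharing with individual deadlines, or individual release times, for every fixed finite set of rational bike speeds. The problem is polynomial for at most two speeds and strongly NP-complete for three or more. Minimizing the latest arrival time is also strongly NP-hard once the agents or the bikes have different starting points.

Several questions remain. Is there a polynomial time approximation scheme for the problem with release times? Is \BSD\ polynomial when the number of bikes, or the number $m-b$ of walkers, is fixed? Our hardness results allow turning back and abandonment, but our algorithm for two speeds does not treat these variants. Finally, our reduction for bikes at two starting points uses many speeds, and we do not know how few would suffice.

\begin{thebibliography}{99}

\bibitem{chvatal} V.~Chv\'atal. On the bicycle problem. \emph{Discrete Applied Mathematics}, 5:165--173, 1983.

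\bibitem{bike} J.~Czyzowicz, K.~Georgiou, R.~Killick, E.~Kranakis, D.~Krizanc, L.~Narayanan, J.~Opatrny, and D.~Pankratov. The Bike Sharing Problem. arXiv:2006.13241, 2020.

\bibitem{gj} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{gs} T.~Gonzalez and S.~Sahni. Preemptive scheduling of uniform processor systems. \emph{Journal of the ACM}, 25:92--101, 1978.

\bibitem{higgins} P.~M. Higgins. The Biker-hiker problem. \emph{Journal of Combinatorics}, 15(1):105--134, 2024. arXiv:2104.08905.

\bibitem{horn} W.~A. Horn. Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly}, 21:177--185, 1974.

\bibitem{hls} E.~C. Horvath, S.~Lam, and R.~Sethi. A level algorithm for preemptive scheduling. \emph{Journal of the ACM}, 24:32--43, 1977.

\bibitem{martel} C.~Martel. Preemptive scheduling with release times, deadlines, and due times. \emph{Journal of the ACM}, 29:812--829, 1982.

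\bibitem{mcnaughton} R.~McNaughton. Scheduling with deadlines and loss functions. \emph{Management Science}, 6:1--12, 1959.

\bibitem{sahni} S.~Sahni. Preemptive scheduling with due dates. \emph{Operations Research}, 27:925--934, 1979.

\end{thebibliography}

\end{document}
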